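# Minimum cost flows with convex piecewise-quadratic costs in strongly polynomial Õ(mn²) expected time

Claude

*Autonomous unpublished manuscript*

**KEYWORDS** Minimum cost flow; Convex quadratic costs; Kilter curves; Strongly polynomial algorithms.

**Abstract.** Ghiyasvand (2016) gave an out-of-kilter algorithm for minimum cost flows with linear costs and integral bounds. On $n$ nodes and $m$ arcs it takes $O(m(m+n\log n)\log(nU))$ time, where $U$ is the largest absolute bound. We remove both restrictions on the data. For arbitrary finite real bounds and convex piecewise-quadratic costs with $p$ pieces in total, our randomized algorithm returns an exact optimum after $O(p+mn^2\log^3p)$ expected arithmetic operations. For convex quadratic costs this is $O(mn^2\log^3m)$, whereas the best earlier strongly polynomial bound known to us is Végh's deterministic $O(m^4\log m)$. The algorithm deletes corners of the kilter curves, and a random spanning forest of the corners makes $O(n\log p)$ phases suffice in expectation. For linear real costs and integral bounds, it takes $O(mn\log^{O(1)}(m)\log(mU))$ expected time.

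## 1. Introduction

In the out-of-kilter view of Fulkerson [1] and Minty [2], every arc carries a monotone curve. A flow is optimal when suitable node potentials put every arc on its curve. Ghiyasvand [3] combined this view with the scaling scheme of Shigeno et al. [4]. For linear real costs and integral bounds, he obtained the running time $O(m(m+n\log n)\log(nU))$.

For linear costs, the first strongly polynomial algorithm is due to Tardos [5]. Later bounds include the $O(n^2\log n\,(m+n\log n))$ of Galil and Tardos [6] and the $O(m\log n\,(m+n\log n))$ of Orlin [7] and Vygen [8]. If costs and bounds are both polynomially bounded integers, the problem is solvable in almost-linear time [9], and even in near-linear expected time [10].

Kilter curves describe convex costs equally well, but the known exact algorithms are much slower. For convex quadratic costs, weakly polynomial methods appear in [11,12], and Tamir [13] gave a strongly polynomial algorithm for series-parallel networks. Végh [14] settled general networks with the bound $O(m^4\log m)$. For convex piecewise-linear costs with $p$ pieces, Pinto and Shamir [15] obtained $O(p\log p\,(m+n\log p))$.

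We present the *Corner-Deletion algorithm*, which handles all these costs. Its output is always exact, and only its running time is random.

- For convex piecewise-quadratic costs and finite real bounds, its expected time is $O(p+mn^2\log^3p)$ (Theorem 3.8). Up to logarithmic factors, this improves Végh's bound by a factor of $m^3/n^2$. On dense simple networks, the exponent of $n$ for quadratic costs falls from 8 to 4, which is the exponent that [3] achieves for linear costs.
- For the problem of [3], its expected time is $O(mn\log^{O(1)}(m)\log(mU))$ (Corollary 3.9). Up to logarithmic factors, this improves the bound of [3] by a factor of $m/n$.

The first statement is the main result. For linear costs with arbitrary real bounds on a simple network, it does not improve Orlin's bound.

Section 2 fixes notation and states the results we use. Section 3.1 gives the framework, Sections 3.2–3.4 describe its procedures, and Section 3.5 bounds the running time. Section 4 concludes.

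### 1.1. Contribution of this paper

The algorithm of [3] lets each flow miss its curve by $\delta$ and halves $\delta$ in every phase. Integrality tells it when to stop. With real or quadratic data there is no such stopping point, and the important scales may be arbitrarily far apart. We instead let each tension miss its curve, and every phase jumps directly to a scale at which corners can be deleted.

The closest earlier work is Végh's [14]. From it we take the idea of computing a trial solution from a linear system, measuring its error, and resuming scaling at that error. His algorithm may need on the order of $m$ trials, and it measures each error by parametric search. We differ in two ways. First, our trial potential is tied to a random spanning forest of the remaining corners, so that $O(n\log p)$ trials suffice in expectation. Second, we estimate the error only within a factor of $m$, using polylogarithmically many maximum flows.

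Several other ingredients are known. Fixing an arc from an approximate solution goes back to Tardos [5]. Procedure 3 is the cancel-and-tighten method of Goldberg and Tarjan [16], which Karzanov and McCormick [12] extended to convex costs. Lemma 3.6 uses the sampling argument of Karger, Klein and Tarjan [17]. Using a random order to reduce optimization to decision is also a standard idea; see Chan [18].

## 2. Preliminaries

### 2.1. Notations and definitions

Let $D=(N,A)$ be a weakly connected directed graph without loops, with $n\ge2$ nodes and $m\ge2$ arcs. For $S\subseteq N$, let $\mathrm{out}(S)$ and $\mathrm{in}(S)$ be the sets of arcs leaving and entering $S$. A vector $x\in\mathbb R^A$ is a *circulation* if inflow equals outflow at every node. A *potential* $\pi\in\mathbb R^N$ gives the arc $e=i\to j$ the *tension* $t_e(\pi)=\pi_i-\pi_j$. Every circulation satisfies $\sum_e x_et_e(\pi)=0$.

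Time counts additions, subtractions, multiplications, divisions, comparisons, and draws of a uniform integer from a range of size at most $2p$. The notation $\tilde O$ hides logarithmic factors and the time to read the input.

**Theorem 2.1** [19–21]. *Let $L_e\le H_e$ for each arc, where $L_e=-\infty$ and $H_e=+\infty$ are allowed. Put*
$$v(S)=\sum_{e\in\mathrm{out}(S)}L_e-\sum_{e\in\mathrm{in}(S)}H_e .$$
*A circulation with $L\le x\le H$ exists if and only if $v(S)\le0$ for all $S$. One maximum flow computation, in $O(mn)$ time, returns $\max_Sv(S)$ and such a circulation if there is one.*

**Theorem 2.2** [16,22]. *Given finite positive capacities $\kappa$, one can find in $O(m\log m)$ time a circulation $0\le y\le\kappa$ such that the arcs with $y_e<\kappa_e$ contain no directed cycle.*

**Theorem 2.3** [23]. *The conjugate gradient method solves a symmetric positive definite system of order at most $n$, with $O(m)$ nonzero entries, exactly in $O(mn)$ time.*

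### 2.2. Minimum cost-flow problem

Each arc has real bounds $l_e\le u_e$ and a continuous convex cost $f_e$ on $[l_e,u_e]$. The cost consists of polynomial pieces of degree at most two, listed from left to right. Let $p\ge m$ be the total number of pieces. The problem is
$$\min\Big\{\sum_{e\in A}f_e(x_e):\ x\text{ is a circulation},\ l\le x\le u\Big\}.\tag{1}$$
Supplies and demands can be modelled by arcs with $l_e=u_e$.

A *curve* $X$ consists of finitely many real numbers, called *corners*, and an affine function of nonnegative slope on each of the open intervals into which they divide $\mathbb R$. Write $X^-(t)$ and $X^+(t)$ for the left and right limits at $t$. We require $X^-(t)\le X^+(t)$ and put $X(t)=[X^-(t),X^+(t)]$. Curves are monotone:
$$x\in X(t),\ x'\in X(t')\quad\Longrightarrow\quad(x-x')(t-t')\ge0.\tag{2}$$

The *kilter curve* of $e$ is
$$X_e(t)=\arg\min\{f_e(x)-tx:\ l_e\le x\le u_e\}.$$
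A piece $ax^2+bx+c$ with $a>0$ contributes the affine part $(t-b)/(2a)$, and a linear piece contributes a jump. The remaining parts are constant. Hence the kilter curves have at most $2p$ corners in total and can be built in $O(p)$ time. A curve is evaluated by binary search in $O(\log p)$ time.

Our algorithm changes the curves, so the following definitions apply to any curves $X_e$. A circulation $x$ and a potential $\pi$ form an *$\varepsilon$-optimal pair* if
$$X_e^-(t_e(\pi)-\varepsilon)\le x_e\le X_e^+(t_e(\pi)+\varepsilon)\qquad(e\in A).\tag{3}$$
Equivalently, $x_e\in X_e(s)$ for some $s$ within $\varepsilon$ of $t_e(\pi)$. An *optimal pair* is a $0$-optimal pair.

**Theorem 2.4** (see [2,24]). *If (1) is feasible, the kilter curves admit an optimal pair. The circulation of any such pair solves (1).*

**Lemma 2.5.** *For any curves, if $(x,\pi)$ and $(x',\pi')$ are optimal pairs, then so is $(x',\pi)$.*

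**Proof.** The numbers $(x_e-x'_e)(t_e(\pi)-t_e(\pi'))$ sum to zero and are nonnegative by (2). So each arc has $x_e=x'_e$ or $t_e(\pi)=t_e(\pi')$. In either case $x'_e\in X_e(t_e(\pi))$. ■

Suppose each $x_e$ is a value of its curve. Then $\{s:x_e\in X_e(s)\}$ is a closed interval, with possibly infinite ends $a_e\le b_e$. The arc $e=i\to j$ gives two *residual arcs*:

- the forward arc $i\to j$, with *reduced cost* $b_e-t_e(\pi)$;
- the backward arc $j\to i$, with reduced cost $t_e(\pi)-a_e$.

A reduced cost may be $+\infty$. The pair is $\varepsilon$-optimal exactly when all reduced costs are at least $-\varepsilon$. Replacing $\pi$ by $\pi+z$ adds $z_w-z_v$ to the reduced cost of a residual arc $v\to w$. Thus the total around a directed cycle does not depend on $\pi$.

The last result is needed only for Corollary 3.9.

**Theorem 2.6** [9,10]. *Suppose the costs are linear, with integral coefficients of absolute value $m^{O(1)}$, and the bounds are integers of absolute value at most $U$. Then an integral optimal pair can be found, or infeasibility detected, in expected time $O(m\log^{O(1)}(m)\log(mU))$.*

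For $U=m^{O(1)}$ this is [10, Theorem 2.1]. The scaling reduction of [9, Appendix C] gives an optimal flow for general $U$. One more call, on its residual graph with unit capacities, gives the potentials.

## 3. The Corner-Deletion algorithm

### 3.1. The framework of the Corner-Deletion algorithm

Put $M=8mn^3$. A *phase* is one pass through the loop of Algorithm 1.

```
Begin
  If (1) is infeasible, report this and stop;
  Build the kilter curves;
  Repeat
    ρ := Procedure 1;                  (trial potential)
    (x, ε0) := Procedure 2(ρ);         (estimate its error)
    If ε0 = 0, return x;
    ε := ε0 / M;
    (x, π) := Procedure 3(x, ρ, ε0);   (find an ε-optimal pair)
    Procedure 4(x, π, ε);              (delete corners)
End.
```
**Algorithm 1.** The framework of the Corner-Deletion algorithm.

From now on, assume (1) is feasible. For the analysis only, fix an optimal pair $(x^*,\pi^*)$ of the original curves, and write $t_e^*=t_e(\pi^*)$. Lemma 3.5 will show that every phase preserves the following invariant.

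**(I)** For every arc, the current set $X_e(t_e^*)$ contains $x_e^*$ and is contained in the original set $X_e(t_e^*)$.

Corners on different arcs are regarded as distinct. If the corner $k$ lies at position $s$ on the curve of $e$, its *distance* is $d(k)=|s-t_e^*|$. Distances are unknown to the algorithm and never change.

### 3.2. The method of Procedure 1

View each current corner as an undirected edge joining the ends of its arc. Scan these edges in uniformly random order, and keep an edge if it closes no cycle with those already kept. Call the resulting forest $T$. Put $d_T=\max_{k\in T}d(k)$, with $d_T=0$ if $T$ is empty.

Only the first corner of each arc matters in this scan. We therefore draw the arcs that have corners without replacement, with probabilities proportional to their numbers of corners, and choose a uniform corner on each. With a binary tree of counts, this takes $O(m\log m)$ time.

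Call the components of $(N,T)$ *blocks*. An arc between different blocks has no corner, so its curve is an affine function, with slope $g_e\ge0$. Procedure 1 returns a potential $\rho$ with two properties. For every corner of $T$, at position $s$ on arc $e$,
$$t_e(\rho)=s.\tag{4}$$
For every block $K$,
$$\sum_{e\in\mathrm{out}(K)}X_e(t_e(\rho))=\sum_{e\in\mathrm{in}(K)}X_e(t_e(\rho)).\tag{5}$$

**Lemma 3.1.** *Under (I), such a potential exists and can be found in $O(mn)$ time. The pair $(x^*,\rho)$ is $nd_T$-optimal.*

**Proof.** Join two blocks whenever an arc of positive slope runs between them. Call the resulting connected node sets *zones*. An arc between different zones has a constant curve, and its value is $x_e^*$ by (I).

Equations (4) determine $\rho$ up to one additive constant per block. In these constants, (5) is a linear system whose matrix is the Laplacian with weights $g_e$. In each zone, set one block's constant to zero and drop that block's equation. The remaining system is positive definite, so Theorem 2.3 applies. The sum of the equations of a zone says only that $x^*$ is conserved across its boundary. Hence the dropped equations hold too.

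Put $z=\pi^*-\rho$ and fix a zone $Z$. Suppose two consecutive values of $z$ on $Z$ differ by more than $d_T$. Let $S$ be the set of nodes of $Z$ above this gap. By (4), $|t_e(z)|\le d_T$ on every edge of $T$, so $S$ is a union of blocks. Sum (5) over these blocks and subtract the result from the conservation equation of $x^*$ at $S$. This gives
$$\sum_{e\in\mathrm{out}(S)}g_et_e(z)-\sum_{e\in\mathrm{in}(S)}g_et_e(z)=0 .$$
Arcs between $S$ and $N\setminus Z$ contribute zero. An arc between $S$ and $Z\setminus S$ contributes $g_e|t_e(z)|$, with $t_e(z)\neq0$. At least one such arc has $g_e>0$, because $Z$ is a zone. This is a contradiction.

Thus $|t_e^*-t_e(\rho)|\le nd_T$ for every arc inside a zone. Since $x_e^*\in X_e(t_e^*)$, such an arc satisfies (3) with $\varepsilon=nd_T$. Arcs between zones satisfy (3) because their curves are constant. ■

### 3.3. The method of Procedure 2

Call $\varepsilon\ge0$ *attainable* if $(x,\rho)$ is $\varepsilon$-optimal for some circulation $x$. One maximum flow tests this. The bounds in (3) widen with $\varepsilon$ and are right-continuous in it. By Theorem 2.1 and Lemma 3.1, there is therefore a least attainable value $\eta$, and $\eta\le nd_T$.

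**Lemma 3.2.** *In expected time $O(mn\log^2p)$, one can find $\varepsilon_0\in[\eta,m\eta]$ and a circulation $x$ such that $(x,\rho)$ is $\varepsilon_0$-optimal.*

**Proof.** It suffices to find $\varepsilon_0$, since one more maximum flow then gives $x$. If $0$ is attainable, return $0$. Otherwise proceed in three steps.

*Step 1: an interval without corners.* Each corner, at position $s$ on arc $e$, gives a candidate $|s-t_e(\rho)|$. Start with $\alpha=0$ and $\beta=\infty$. While a candidate lies strictly between them, test one chosen uniformly. It replaces $\beta$ if it is attainable, and $\alpha$ otherwise.

This randomized binary search makes $O(\log p)$ tests in expectation. On each arc the remaining candidates come from at most two consecutive runs of corners, so a draw costs $O(m\log p)$. At the end, $\alpha<\eta\le\beta$.

For $\alpha\le\varepsilon<\beta$, the bounds in (3) have the form
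$$L_e-(\varepsilon-\alpha)g_e^-\qquad\text{and}\qquad H_e+(\varepsilon-\alpha)g_e^+,$$
with slopes $g_e^\pm\ge0$. Define $v(S)$ from $L$ and $H$ as in Theorem 2.1. The *slopes of $S$* are the $g_e^-$ with $e\in\mathrm{out}(S)$ and the $g_e^+$ with $e\in\mathrm{in}(S)$. Let $g(S)$ be their sum and $\hat g(S)$ their maximum, both being zero if there are none. Then $\hat g(S)\le g(S)\le m\hat g(S)$. Theorem 2.1 gives
$$\eta=\min(\beta,\alpha+\theta^*),\qquad\text{where}\quad\theta^*=\max_{S:\,v(S)>0}\frac{v(S)}{g(S)}\in(0,\infty].$$
So it suffices to find $\theta\in[\theta^*,m\theta^*]$ and return $\varepsilon_0=\min(\beta,\alpha+\theta)$.

*Step 2: testing many slopes at once.* For $\gamma\ge0$ put
$$V(\gamma)=\max\{v(S):\hat g(S)\le\gamma\}\ge0 .$$
One maximum flow computes $V(\gamma)$, after every bound of slope greater than $\gamma$ is made infinite. If $V(0)>0$, then $\theta^*=\infty$ and we return $\beta=\eta$.

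Assume $V(0)=0$. Let $\Gamma$ be the set of positive slopes, so $|\Gamma|\le2m$, and put $r(\gamma)=V(\gamma)/\gamma$ for $\gamma\in\Gamma$. A set attaining $V(\gamma)$ has $g(S)\le m\gamma$. Hence
$$r(\gamma)\le m\theta^*.\tag{6}$$

For $Q\subseteq\Gamma$ and $\theta\ge0$, define $\mathrm{Test}(Q,\theta)$ as follows. Start from the bounds $L,H$. Widen each bound of slope $g>0$ by $\theta\gamma$, where $\gamma$ is the least element of $Q$ with $\gamma\ge g$. If there is no such element, make the bound infinite. The test *fails* if the widened bounds admit no circulation. It has three properties.

(a) *If the test fails, some $\gamma\in Q$ has $r(\gamma)>\theta$.* A violated set $S$ has $v(S)>0$, so $\hat g(S)>0$. None of its bounds was made infinite, so $Q$ has a least element $\gamma\ge\hat g(S)$. Then $V(\gamma)\ge v(S)>\theta\gamma$.

(b) *If some $\gamma\in Q$ has $r(\gamma)>m\theta$, the test fails.* The bounds of a set attaining $V(\gamma)$ are widened by at most $m\theta\gamma<V(\gamma)$ in total.

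(c) *Enlarging $Q$ preserves failure, and $\mathrm{Test}(\Gamma,\theta)$ fails exactly when $\theta<\theta^*$.* Both statements follow from the definition.

*Step 3: the search.* Start with $\theta=0$. While $\mathrm{Test}(\Gamma,\theta)$ fails, do the following. Put $\Gamma$ in a fresh random order, and find the shortest failing prefix by binary search. This prefix is nonempty by (a). Let $\gamma$ be its last element, and set
$$\theta:=\max(m\theta,r(\gamma)).$$
Before each update $\theta<\theta^*$, so by (6) we always have $\theta\le m\theta^*$. On exit, $\theta\ge\theta^*$.

To count iterations, let $W=\{\gamma\in\Gamma:r(\gamma)>\theta\}$. By (a), $W$ is nonempty while the loop runs. Let $\mu$ be the $\lceil|W|/2\rceil$-th largest value of $r$ on $W$.

If $\mu\le m\theta$, the new $\theta$ is at least $\mu$. Otherwise, with probability at least $1/2$, the first element of $W$ in the random order has $r$-value at least $\mu>m\theta$. By (a) and (b), the shortest failing prefix then ends at that element, and again the new $\theta$ is at least $\mu$.

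So $W$ never grows, and each iteration at least halves it with probability at least $1/2$. The search therefore uses $O(\log^2m)$ maximum flows in expectation. Once the slopes are sorted, each test is prepared in $O(m)$ time. ■

### 3.4. The methods of Procedures 3 and 4

Procedure 3 is described in the proof of the next lemma.

**Lemma 3.3.** *An $\varepsilon_0$-optimal pair can be transformed into an $(\varepsilon_0/M)$-optimal pair in $O(mn\log^2p)$ time.*

**Proof.** Let $(x,\pi)$ be $\delta$-optimal, and write $t_e=t_e(\pi)$. The forward residual arc of $e$ has negative reduced cost exactly when $x_e<X_e^-(t_e)$. In that case give it capacity $X_e^-(t_e)-x_e$. The backward arc has negative reduced cost exactly when $x_e>X_e^+(t_e)$. In that case give it capacity $x_e-X_e^+(t_e)$.

Apply Theorem 2.2 to these arcs and augment $x$ by the resulting circulation. Each $x_e$ moves toward $X_e(t_e)$ without passing it, so the pair stays $\delta$-optimal. The residual arcs of negative reduced cost are now exactly the unsaturated ones, and they contain no directed cycle.

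Number the nodes by $h(v)\in\{0,\dots,n-1\}$ so that $h$ increases along these arcs. Add $\delta h(v)/n$ to each $\pi_v$. Every negative reduced cost rises by at least $\delta/n$, and every other one falls by at most $(1-1/n)\delta$. The new pair is $(1-1/n)\delta$-optimal.

This step costs $O(m\log p)$, and $\lceil n\ln M\rceil=O(n\log m)$ repetitions suffice. ■

Procedure 4 receives an $\varepsilon$-optimal pair $(x,\pi)$. Let $G$ be the graph on $N$ formed by the residual arcs of reduced cost at most $n\varepsilon$. Call $e\in A$ *inner* if its ends lie in the same strongly connected component of $G$.

**Lemma 3.4.** *Let $(x',\pi')$ be any optimal pair for the same curves.*

*(a) If $x'_e\neq x_e$, then a residual arc of $e$ lies on a directed cycle of $G$. In particular, $e$ is inner.*

*(b) If $e$ is inner, then $|t_e(\pi')-t_e(\pi)|\le2n^2\varepsilon$.*

**Proof.** All residual arcs below are those of $x$. Call the forward arc of $e$ *used* if $x'_e>x_e$, and the backward arc *used* if $x'_e<x_e$.

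By (2), $x'_e>x_e$ implies $b_e\le t_e(\pi')$, while $x'_e\le x_e$ implies $b_e\ge t_e(\pi')$. The symmetric statements hold for $a_e$. So, with respect to $\pi'$, used arcs have reduced cost at most $0$, and all other residual arcs have reduced cost at least $0$.

Since $x'-x$ is a circulation, every used arc lies on a simple directed cycle $C$ of used arcs. The total reduced cost of $C$ is at most $0$ when computed with $\pi'$, and at least $-n\varepsilon$ when computed with $\pi$. These two totals are equal.

Every reduced cost with respect to $\pi$ is at least $-\varepsilon$. Hence every arc of $C$ has reduced cost at most $n\varepsilon$ with respect to $\pi$. This proves (a).

With respect to $\pi'$, the arcs of $C$ have nonpositive reduced costs whose sum is at least $-n\varepsilon$. Thus every residual arc has reduced cost at least $-n\varepsilon$ with respect to $\pi'$. Put $z=\pi'-\pi$. For an arc $v\to w$ of $G$, the difference of its two reduced costs gives $z_v-z_w\le2n\varepsilon$. The ends of an inner arc are joined in both directions by paths of $G$ with fewer than $n$ arcs. Summing along these paths proves (b). ■

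Procedure 4 changes the curves as follows.

- If $e$ is not inner, its curve becomes the constant $x_e$.
- If $e$ is inner, let $J_e$ be the closed interval with centre $t_e(\pi)$ and radius $2n^2\varepsilon$. Delete all corners outside $J_e$. Prolong the affine part immediately left of $J_e$ to $-\infty$, and the one immediately right of $J_e$ to $+\infty$. The sets $X_e(t)$ for $t\in J_e$ do not change.

Each curve is thus a constant or a consecutive portion of its original list. The procedure takes $O(m\log p)$ time.

**Lemma 3.5.** *A phase that does not terminate preserves (I) and deletes every corner $k$ with $d(k)\ge d_T$. A phase that terminates returns an optimal solution of (1).*

**Proof.** Apply Lemma 3.4 with $(x',\pi')=(x^*,\pi^*)$. If $e$ is not inner, its new curve is the constant $x_e=x_e^*$. If $e$ is inner, then $t_e^*\in J_e$, so $X_e(t_e^*)$ is unchanged. Hence (I) is preserved.

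A surviving corner lies in $J_e$, as does $t_e^*$, so its distance is at most $4n^2\varepsilon$. By Lemmas 3.1 and 3.2, $0<\varepsilon_0\le mnd_T$. Therefore
$$4n^2\varepsilon=\frac{4n^2\varepsilon_0}{8mn^3}\le\frac{d_T}{2}<d_T .$$

If the phase terminates, then $(x,\rho)$ is optimal for the current curves. By (I) and Lemma 2.5, so is $(x,\pi^*)$. By (I) again, $(x,\pi^*)$ is optimal for the original curves, and Theorem 2.4 applies. ■

### 3.5. The running time

For a set $E$ of corners and $k\in E$, let $q(k,E)$ be the probability that $k$ belongs to the random forest built from $E$.

We may generate the random order by giving the corners independent uniform priorities in $[0,1]$. Then $k$ is kept exactly when its ends are not connected by corners of smaller priority. Hence
$$k\in E'\subseteq E\quad\Longrightarrow\quad q(k,E)\le q(k,E').\tag{7}$$

**Lemma 3.6.** *For every sequence $k_1,\dots,k_P$ of $P\geq1$ distinct corners,*
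$$\sum_{i=1}^{P}q\big(k_i,\{k_i,\dots,k_P\}\big)\le1+n\ln P .$$

**Proof.** Retain each corner independently with probability $s$. Let $\phi_i(s)$ be the probability that the retained corners among $k_{i+1},\dots,k_P$ do not connect the ends of $k_i$. Conditioning on the priority of $k_i$ shows that the $i$-th term of the sum is $\int_0^1\phi_i(s)\,ds$.

Insert the retained corners in the order $k_P,\dots,k_1$. The corner $k_i$ is inserted and merges two components with probability $s\phi_i(s)$. There are fewer than $n$ merges, so $\sum_i\phi_i(s)\le\min(P,n/s)$. Integrating over $[0,1/P]$ and $[1/P,1]$ gives the bound. ■

**Lemma 3.7.** *The expected number of phases is $O(n\log p)$.*

**Proof.** Consider a phase that starts with the corner set $E$. Call it *good* if it terminates, or if the corners it deletes satisfy $\sum q(k,E)\ge1/2$.

We first show that, whatever happened earlier, the phase is good with probability at least $1/2$. If $E$ is empty, then $d_T=0$ and the phase terminates. Otherwise $\sum_{k\in E}q(k,E)\ge1$. Sort $E$ by nonincreasing distance. Let $F$ be the shortest prefix with $\sum_{k\in F}q(k,E)\ge1/2$, and let $k'$ be its last element. By the union bound, $T$ avoids $F\setminus\{k'\}$ with probability at least $1/2$. In that event $d_T\le d(k')$. By Lemma 3.5, the phase then terminates or deletes all of $F$.

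Next we bound the number of good phases in any execution. List the $P\le2p$ original corners as $k_1,\dots,k_P$ in order of deletion, with undeleted corners last. If $k_i$ is deleted in a phase that starts with $E$, then $\{k_i,\dots,k_P\}\subseteq E$. Lemma 3.6 holds for every sequence, so together with (7) it shows that at most $2(1+n\ln2p)$ good phases are nonterminating.

The expected wait for each good phase is at most two phases, which proves the lemma. ■

**Theorem 3.8.** *For finite real bounds and convex piecewise-quadratic costs with $p$ pieces, the Corner-Deletion algorithm returns an exact optimal solution of (1), or reports infeasibility, in expected time $O(p+mn^2\log^3p)$. For rational data, all computed numbers have polynomial length in lowest terms.*

**Proof.** Correctness follows from Lemma 3.5. Initialization takes $O(p+mn)$ time. By Lemmas 3.1–3.3, a phase takes $O(mn\log^2p)$ expected time, conditional on any history. Lemma 3.7 gives the total.

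Now suppose the data are rational. Choosing one straight segment of the graph of each curve expresses the set of optimal pairs as a union of polyhedra with descriptions of polynomial length. So we may choose $(x^*,\pi^*)$ of polynomial length. Every current curve is a portion of an input curve or the constant $x_e^*$. Only the curves pass from one phase to the next, so it suffices to examine a single phase.

In Procedure 1, let $By=b$ be the positive definite system. Starting from zero, the $j$-th conjugate gradient iterate minimizes $\frac12y^{\mathsf T}By-b^{\mathsf T}y$ over the span of $b,Bb,\dots,B^{j-1}b$. By Cramer's rule, this iterate and its residual $w_j$ have polynomial length. So do the search directions $\|w_j\|^2\sum_{i\le j}w_i/\|w_i\|^2$ and the step lengths.

In Procedure 2, a nonzero $\theta$ has the form $m^jr(\gamma)$ and is at most $m\theta^*$, so it has polynomial length. The maximum flow algorithm is strongly polynomial.

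In Procedure 3, each potential is $\rho$ plus $\varepsilon_0$ times a vector with entries in $[0,n]$ and common denominator $n^{O(n\log m)}$. The flows are bounded by (3). They arise by addition and subtraction from the starting flow and polynomially many curve values, so they have a common denominator of polynomial length. ■

Finally we specialize to the problem of [3].

**Corollary 3.9.** *For linear real costs and integral bounds of absolute value at most $U$, problem (1) can be solved in expected time $O(mn\log^{O(1)}(m)\log(mU))$.*

**Proof.** Write $f_e(x)=c_ex$. Each curve is constant or has a single jump, at $c_e$, and all slopes are zero. We keep all flows integral, so the constants introduced by Procedure 4 are integers in $[-U,U]$.

Procedure 1 needs no linear system and takes $O(m\log m)$ time. Procedure 2 returns $0$ or $\beta$ after $O(\log m)$ expected feasibility tests. We perform these tests with Theorem 2.6.

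Procedure 3 is replaced by one more call to Theorem 2.6. For each arc with a nonconstant curve, let $\hat c_e$ be $\lfloor(c_e-t_e(\rho))/\varepsilon\rfloor$ clipped to $[-2nM,2nM]$. Binary search finds it in $O(\log m)$ operations. Keep the other arcs fixed, and compute an integral optimal pair $(x',y)$ for the costs $\hat c$. We claim that $(x',\rho+\varepsilon y)$ is $\varepsilon$-optimal for the current curves.

For an unclipped arc, the claim holds because $\varepsilon\hat c_e$ differs from $c_e-t_e(\rho)$ by less than $\varepsilon$.

Suppose $e$ was clipped from above. Since $(x,\rho)$ is $M\varepsilon$-optimal, we have $x_e=l_e$, and $(x,0)$ is $M$-optimal for the costs $\hat c$. For this last pair, the residual arcs of $e$ have reduced costs $2nM$ and $+\infty$. Lemma 3.4(a) therefore gives $x'_e=l_e$. Moreover,
$$c_e-t_e(\rho+\varepsilon y)\ge\varepsilon\big(\hat c_e-t_e(y)\big)\ge0,$$
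so $e$ satisfies (3). Clipping from below is symmetric.

Lemmas 3.5 and 3.7 use only the $\varepsilon$-optimality of the output of Procedure 3. They therefore give correctness and the stated time. ■

## 4. Conclusion

We have shown that minimum cost flows with finite real bounds and convex piecewise-quadratic costs can be computed exactly in $O(p+mn^2\log^3p)$ expected time. Each phase places a trial potential on a random forest of corners. Unless that potential is already optimal, the phase deletes every corner at least as far from the optimum as the farthest corner of the forest. This needs only $O(n\log p)$ phases in expectation. For convex quadratic costs, the bound $O(mn^2\log^3m)$ replaces $O(m^4\log m)$, at the price of randomization. We leave open whether it can be attained deterministically, and whether quadratic costs admit a strongly polynomial $\tilde O(m^2)$ algorithm on sparse networks.
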